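# Tight Compute–Performance Tradeoffs for Real-Time Control of Linear Plants with Black-Box Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek and Matni posed controller design under a compute budget as a *Design Meta-Problem*, and bounded from above the performance lost to common design approximations. We determine the smallest worst-case loss that *any* algorithm can achieve, for a class of stable or prestabilized linear plants with smooth convex costs accessed through an oracle. Let $\omega$ be the plant's bandwidth, $\alpha$ its decay rate, $\kappa\ge2$ the condition number of the cost in the input, and $\tau_g$ the duration of an oracle call. When $\omega/\alpha$ exceeds a universal constant, the minimax performance gap from a unit initial state has order $\min\{1,\Lambda\}$, where $\Lambda=\tau_g\omega^2\sqrt\kappa/\alpha$. The lower bound uses plants of dimension polynomial in $\omega/\alpha$ and $\kappa$. It allows randomization, unlimited offline computation, and an amount of stored data exponential in the state dimension. It shows that the *first* control action alone can require a number of calls proportional to horizon times sampling rate times solver iterations. A deterministic controller that refines its approximations while the plant runs attains the bound.

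## I. Introduction

A predictive controller must finish its computation before the result becomes stale. If it runs $N$ solver iterations over a horizon $T$ with sampling time $\tau$, it evaluates its model about $NT/\tau$ times per sample, and hence $NT/\tau^2$ times per second. Verhoek and Matni [1] made such constraints explicit in a Design Meta-Problem (DMP), which tunes these parameters and the model order to minimize a bound on the performance gap. In their linear quadratic regulator (LQR) case study, the optimized bound exceeds the model reduction error by a term of order $\sqrt{\tau_g\log(1/\tau_g)}$, where $\tau_g$ is the time per operation.

The DMP searches over one family of designs, so it leaves open whether this price is necessary. Only the first action of each plan is applied. One could therefore hope to treat the distant future on a coarse grid, sample it at random, or replace it by a learned terminal cost. We show that, for black-box convex costs, these devices save at most a constant factor in the worst case.

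*Related work:* Upper bounds for computationally limited model predictive control (MPC) cover real-time iterations and early termination [2]–[4], reduced models [5], and grids that coarsen along the horizon [6]. Each concerns a particular scheme. Lower bounds are known for dynamic programming and planning in nonconvex problems [7]–[9], and for convex control with limited preview of time-varying costs [10].

The closest lower bounds are those for convex minimization [11], [12] and for finite sums [13]. They concern finding an entire minimizer with no preprocessing. A controller needs only the beginning of the minimizer at once, and it may study its time-invariant cost offline.

We borrow chains of hidden linear pieces from [11], [12], the use of many independent chains from [13], and a norm term that masks large queries from [14]. Our treatment of stored data follows the idea behind Yao's box problem and presampling [15], [16]. The upper bound uses the doubling schedule of anytime computation [17].

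*Contributions:* For the problem class and oracle model of §II, we give upper and lower bounds on the performance gap that match up to universal constants. We know of no earlier matching bounds of this kind for real-time optimal control. The main new ingredient is a time-invariant convex problem whose first optimal action stays hidden until a constant fraction of the work on the whole horizon has been done. For $\kappa=2$, one input and a nearly quadratic cost suffice.

*Notation:* We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2(0,\infty)$ norm or an operator norm. Complex vectors are treated as real vectors, with the real part of the Hermitian inner product. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only universal constants. Proofs are in the appendices.

## II. Problem Formulation

We consider the optimal control problem

$$
\text{minimize}\quad J(u)=\int_0^\infty c(x_t,u_t)\,dt\qquad\text{s.t.}\quad \dot x_t=Ax_t+Bu_t,\quad x_0=\xi\in\mathbb R^{n_x}. \tag{1}
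$$

### A. Plants and Costs

**Assumption 1.** With $Q:=-(A+A^\top)$ and $\alpha>0$,

$$
Q\succeq2\alpha I,\qquad \|A\|\le\omega,\qquad \|B\|^2\le\omega,\qquad \|Q^{1/2}(sI-A)^{-1}B\|_{\mathcal H_\infty}\le3 .
$$

**Assumption 2.** The cost has a Lipschitz gradient, $c(0)=0$, $\nabla c(0)=0$, and almost everywhere

$$
\operatorname{diag}(0,I)\preceq\nabla^2c\preceq\operatorname{diag}(Q,\kappa I).
$$

Then $J$ is $1$-strongly convex on $L^2$. Its minimizer $u^\star$ is continuous (Appendix A). We write $J^\star=J(u^\star)$, and $\pi^\star(\xi)=u_0^\star$ for the optimal policy.

**Remark 1.** Every LQR loop with positive definite weights satisfies Assumption 1 for some $\alpha,\omega$, even if the open-loop plant is unstable. Choose coordinates in which the Riccati solution and the input weight are identities. Let $A$ be the closed-loop matrix and $u$ the correction to the LQR input. The Riccati equation gives $Q\succ BB^\top$, so $\frac{d}{dt}|x|^2\le-\frac12x^\top Qx+2|u|^2$ and the $\mathcal H_\infty$ norm is at most $2$. Up to a constant, half the LQR cost is $\frac12\|u\|^2$. Thus (1) is LQR with the additional convex term $c-\frac12|u|^2$.

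### B. Computation Model

The controller knows $(A,B,\alpha,\omega,\kappa)$ and may use randomness.

1. *Offline:* It sees all of $c$, but not $\xi$. It may compute without limit, and it stores at most $e^{n_x/1600}$ bits. These could encode an explicit policy, a terminal cost, or a library of warm starts.
2. *Online:* It receives $\xi$ at time $0$ and makes sequential *calls*. A call returns $c$ and $\nabla c$ at any chosen point and takes $\tau_g$ seconds. All other computation is free.

A controller is *real-time* if $u_t$ depends only on the stored bits, $\xi$, its randomness, and the calls completed by time $t$. This includes state feedback, since $\xi$ and the past inputs determine $x_t$.

### C. Problem Statement

We seek the smallest worst-case value of $\mathbb E[J(u)-J^\star]/|\xi|^2$ over all real-time controllers. This is the DMP with its design space enlarged to all algorithms, and with the true gap as its objective.

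## III. The Value of the Design Meta-Problem

Define

$$
W:=\frac{\omega}{\alpha}\sqrt\kappa,\qquad \Lambda:=\omega\tau_gW .
$$

Here $W$ equals $NT/\tau$ for $N=\sqrt\kappa$, $T=1/\alpha$ and $\tau=1/\omega$. For these values, the timing constraint $\tau_gNT/\tau\le\tau$ reads $\Lambda\le1$.

**Theorem 1.** *Under Assumptions 1 and 2, a deterministic real-time controller with piecewise constant inputs and no stored information about $c$ achieves*

$$
J(u)-J^\star\le C\min\{1,\Lambda\}\,|\xi|^2 .
$$

**Theorem 2.** *There are universal constants $\varepsilon_0\in(0,1)$ and $C_0$ with the following property. For all $\kappa\ge2$ and $\omega\ge C_0\alpha$, there are a plant and a finitely supported distribution of pairs $(c,\xi)$ that satisfy Assumptions 1 and 2, with $|\xi|=1$ and*

$$
\omega/\alpha\le n_x\le C_0(\omega/\alpha)^2\kappa^{5/2},
$$

*such that every algorithm as in §II-B making at most $\varepsilon_0W$ calls obeys the following bounds.*

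*(i) If it outputs an action $v$, then $|v-\pi^\star(\xi)|\ge\varepsilon_0\sqrt\omega$ with probability at least $1/4$.*

*(ii) If it outputs an input on a fixed interval $[0,t_0]$, then every continuation $u$ of that input has $\mathbb E[J(u)-J^\star]\ge\varepsilon_0\min\{1,\omega t_0\}$.*

*In particular, every real-time controller has*

$$
\mathbb E[J(u)-J^\star]\ge\varepsilon_0^2\min\{1,\Lambda\}.
$$

*These bounds remain valid if a call returns the germ of $c$ at the query point, and hence all derivatives that exist there.*

*For $\kappa=2$ and any $\delta\in(0,1)$, they hold with one input, $n_x\le2\omega/\alpha$, and $(1-\delta)H_0\preceq\nabla^2c\preceq(1+\delta)H_0$ for a fixed, known $H_0\succ0$. In this case $\varepsilon_0$ and $C_0$ depend on $\delta$.*

The minimax gap therefore has order $\min\{1,\Lambda\}$. We next translate this into the terms of [1]. That work applies each computed action at the start of the interval in which it is computed, so we also treat that convention.

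**Corollary 1.** *The following hold for the plant of Theorem 2, in the worst case over admissible costs and unit initial states.*

*(a) A policy that guarantees the sector bound $|\hat\pi(x)-\pi^\star(x)|\le L|x|$ with $L<\varepsilon_0\sqrt\omega$ needs compute time greater than $\varepsilon_0\tau_gW$ for its first action.*

*(b) Suppose a design has $N\ge\sqrt\kappa$, $T\ge1/\alpha$ and $\tau_gNT/\tau\le\tau$, and first uses its online computation at time $\tau$. Then its expected gap is at least $\varepsilon_0\min\{1,\sqrt\Lambda\}$.*

*(c) Suppose the input is held on intervals of length $\tau$, chosen independently of $(c,\xi)$, and may use all calls completed by the end of the current interval. Then the expected gap is $\gtrsim\min\{1,\Lambda^2\}$.*

By (b), a square-root law is unavoidable for these fixed-parameter designs once latency is charged. Theorems 1 and 2 say that its exponent can be doubled and no more. By (c), a small gap requires a small $\Lambda$ even when latency is ignored.

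## IV. Attaining the Bound via Progressive Refinement

Replacing time by $\lambda t$ and the input by $u/\sqrt\lambda$ divides $\alpha$ and $\omega$ by $\lambda$, while preserving $J$, $\kappa$, $W$ and $\Lambda$. Rescaling amplitudes as well, we take $\omega=|\xi|=1$ in this section and in Appendix A.

The loss from applying an action $v$ at time $t$ is measured by

$$
R_t(v):=c(x_t^\star,v)-c(x_t^\star,u_t^\star)-\langle\nabla_uc(x_t^\star,u_t^\star),v-u_t^\star\rangle .
$$

**Lemma 1.** *For every $u\in L^2$, the quantities $J(u)-J^\star$ and $\int_0^\infty R_t(u_t)\,dt$ are within a factor $20$ of each other.*

**Lemma 2.** *For each integer $j\ge1$, at most $CWj^22^j$ calls suffice to compute a piecewise constant plan $u^{(j)}$ and an action $v_j$ with*

$$
J(u^{(j)})-J^\star\lesssim4^{-j},\qquad R_t(v_j)\lesssim4^{-j}+t^2\quad(0\le t\le1).
$$

*The second bound also holds for $j=0$ with $v_0=0$.*

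The controller runs levels $j=1,\dots,\bar\jmath$ in order, where $\bar\jmath=\lceil\log_4(1/\Lambda)\rceil$. While computing level $j$, it applies $v_{j-1}$. After the last level it applies $u_t^{(\bar\jmath)}$. The loss rate falls faster than the duration of the levels grows, so the total loss is comparable to that of the first level.

Each call is accompanied by $O(1)$ products of vectors with matrices that do not depend on $c$. The controller therefore makes only modest use of the free computation in our model.

## V. A Hard Family of Control Problems

The plant consists of a *clock* and a *recorder*. In a first phase, the clock activates $m\asymp\omega/\alpha$ small optimization problems in turn. Each takes $k\asymp\sqrt\kappa$ calls to solve, and the recorder accumulates their solutions.

In a second phase, the optimal trajectory passes through small bumps in the cost. The bumps are hard to locate without the recorded solutions, but their effects add coherently in the first action. We hide a common sign in them.

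### A. The Plant and Its Gates

Take $\alpha=1$, $n=\lfloor\omega/2\rfloor$ and $m=\lfloor n/7\rfloor$, with $n$ large. The input is $u\in\mathbb R^d$. The state is $x=(a,w)$ with $a,w\in(\mathbb C^d)^n$, so $n_x=4nd$. The dynamics are

$$
\dot a=Ma,\qquad \dot w=Mw+(u,\dots,u),\qquad M=\operatorname{diag}(-1+\mathrm il)_{l=1}^n\otimes I_d . \tag{2}
$$

Here $Q=2I$, $\|A\|\le2n$ and $\|B\|^2=n$. The squared $\mathcal H_\infty$ norm is at most

$$
2\sup_{\theta}\sum_l\frac1{1+(\theta-l)^2}\le2(1+\pi)<9,
$$

so Assumption 1 holds. For $w_0=0$, this bound and Bessel's inequality give

$$
\|w\|\le3\|u\|,\qquad |w_t|^2\le2\pi\|u\|^2\quad(t\le2\pi). \tag{3}
$$

Fix a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For a unit vector $\zeta$ and $j=1,\dots,2m$, set $t_j=7j/n$ and define the *gate*

$$
\chi_{\zeta,j}(a)=\phi\big(|e^{-Mt_j}a-\zeta|/\rho_j\big),\qquad 0<\rho_j\le\tfrac14 .
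$$

**Lemma 3.** *There are a universal $C_1\ge2$ and a set $\mathcal C$ of $K\ge e^{nd/100}$ unit vectors with the following properties. The gates with $\zeta\in\mathcal C$ are supported in disjoint closed balls that avoid the origin. Along $a_t=e^{Mt}\zeta$, the gates of all other codewords vanish. The function $\chi_j(t):=\chi_{\zeta,j}(a_t)$ does not depend on $\zeta$, vanishes for $|t-t_j|\ge C_1\rho_j/n$, and equals $1$ for $|t-t_j|\le\rho_j/(C_1n)$.*

We set $\rho_j=1/(2C_1)$ for $j\le m$. For $j>m$ we set $\rho_j=\rho'\le1/(2C_1)$, with $\rho'$ given by Lemma 4. Each *window* $\{t:\chi_j(t)>0\}$ then lies within $1/(2n)$ of $t_j$.

### B. The First Phase

Fix an integer $k\ge1$ and parameters $0<\eta\le\frac12$ and $0<\beta\le\eta^2$. Put $\Gamma=\beta\sqrt k$.

- If $k=1$, let $d=1$, $g=\beta$, $\mathbf e=1$ and $V_1=\{\pm1\}$.
- If $k\ge2$, let $g=\eta^2\beta^2/k$, $q=\lceil16nk(40\Gamma/g)^2\rceil$ and $d=1+kq$. Let $\mathbf e$ be the first coordinate vector. Split the other coordinates into $k$ blocks of size $q$, and let $V_i$ consist of the signed coordinate vectors of block $i$.

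Each $\zeta\in\mathcal C$ receives an independent *secret* $X_\zeta$. It consists of a sign $\sigma_\zeta$ and *links* $v_{j,i}\in V_i$ for $j\le m$ and $i\le k$, all independent and uniform. We suppress the dependence on $\zeta$ of the links and of quantities built from them.

We use the smoothed maximum

$$
\operatorname{smax}(z)=\max_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\{\langle\lambda,z\rangle+\tfrac g4(1-|\lambda|^2)\Big\}.
$$

It is convex and lies between $\max z$ and $\max z+g/4$. Its gradient is the maximizing $\lambda$ and is $(2/g)$-Lipschitz. Deleting an entry cannot increase it. By the optimality conditions, an entry more than $g/2$ below the maximum has zero weight, so deleting that entry changes nothing. For a single entry, $\operatorname{smax}(z)=z$.

Let $u'$ be the projection of $u$ onto the span of the $V_i$, and define

$$
\ell_v(u)=\Gamma\langle v,u\rangle-(i-1)g\quad(v\in V_i),\qquad \ell_0(u)=2\Gamma\big(\sqrt{1+|u'|^2}-2\big),
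$$

$$
f_{\zeta,j}=\operatorname{smax}(\ell_0,\ell_{v_{j,1}},\dots,\ell_{v_{j,k}}),\qquad \bar f=\operatorname{smax}\big(2\beta,\ell_0,(\ell_v)_{v\in V_1\cup\dots\cup V_k}\big).
$$

The function $\bar f$ is independent of the secrets and dominates every $f_{\zeta,j}$. Fix a smooth convex $\vartheta$ with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta'=1$ on $[1,\infty)$. Set

$$
F(a,u)=\bar f(u)-2\beta+\beta\sum_{\zeta\in\mathcal C}\sum_{j\le m}\vartheta\Big(\frac{f_{\zeta,j}(u)-\bar f(u)}\beta+4\chi_{\zeta,j}(a)\Big).
$$

Each summand vanishes outside its gate.

From $\xi=(\zeta,0)$, the optimal input will be close in $L^2$ to

$$
\bar u_t=-\beta\sum_{j\le m}\mu_j(t)s_j,\qquad s_j=k^{-1/2}\sum_{i\le k}v_{j,i},\qquad \mu_j(t)=\vartheta'(4\chi_j(t)-2).
$$

Note that $|s_j|=1$ and $\|\bar u\|\le\beta$. Let $\bar w$ be the recorder's response to $\bar u$, and define the *targets* $z_j=\bar w_{t_j}$ for $j>m$.

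**Lemma 4.** *There are universal $\varepsilon_1\in(0,1]$ and $\rho'>0$ such that, with $r=\varepsilon_1\beta$, the following hold for $j>m$.*

*(i) Throughout window $j$, $|\bar w_t-z_j|\le r/2$.*

*(ii) Conditionally on the values of any set of at most $mk/2$ links, every fixed $w$ satisfies $\mathbb P(|w-z_j|\le r)\lesssim1/(nk)$.*

### C. The Second Phase

With $b_j=n^{-1/2}(e^{\mathrm ilt_j}\mathbf e)_{l=1}^n$, define

$$
\Psi_\zeta(a,w)=\beta r\sum_{j>m}\chi_{\zeta,j}(a)\,\phi(|w-z_j|/r)\,\langle b_j,w-z_j\rangle .
$$

The stage cost is

$$
c(x,u)=\tfrac12|u|^2+\tfrac\eta2|x|^2+F(a,u)+\sum_{\zeta\in\mathcal C}\sigma_\zeta\Psi_\zeta(a,w). \tag{4}
$$

The initial state is $\xi=(\zeta,0)$, with $\zeta$ uniform on $\mathcal C$ and independent of the secrets. Given $\zeta$ and its links, the optimal input depends only on $\sigma_\zeta$. We denote the two possibilities by $u^+$ and $u^-$.

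**Lemma 5.** *There are universal $\eta$ and $C_2$ such that the following hold for $0<\beta\le\eta^2$ and $n\ge C/\beta^2$.*

*(i) The cost (4) satisfies Assumption 2, with $\kappa=2$ if $k=1$ and with $\kappa=C_2k^2$ otherwise. If $k=1$, then $\|\nabla^2c-\operatorname{diag}(\eta I,1)\|\lesssim\beta$.*

*(ii) For $0\le t\le1/(2n)$, we have $|u_t^+-u_t^-|\gtrsim\beta^2\sqrt n$.*

**Lemma 6.** *There is a universal $\varepsilon_2>0$ with the following property. Suppose an algorithm stores at most $K^{1/4}$ bits about $c$, receives $\zeta$, makes at most $\varepsilon_2nk$ calls returning germs, and is then told the links of $\zeta$. It guesses $\sigma_\zeta$ correctly with probability at most $3/4$.*

Theorem 2 follows because an accurate first action would reveal the sign.

**Remark 2.** The framework of [1] allows any baseline policy and asks that its closed loop be incrementally input-to-state stable ($\delta$ISS). The gap bound in Theorem 2 persists against such baselines. Since $|a_t|=e^{-t}$, any Lipschitz, compactly supported input can be generated by a globally Lipschitz feedback of $|a|$ that vanishes near zero. The resulting loop is a Lipschitz cascade of two stable linear systems, and hence is $\delta$ISS. Such inputs are dense in $L^2$, so their costs come arbitrarily close to $J^\star$.

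## VI. Conclusions and Outlook

For the class considered here, the DMP over all real-time algorithms has value of order $\min\{1,\tau_g\omega^2\sqrt\kappa/\alpha\}$. A timing constraint of the kind used in [1] thus identifies the processor speed at which near-optimal control becomes possible. Beyond that speed, progressive refinement makes the gap linear in $\tau_g$.

The lower bound counts oracle calls and uses a nonquadratic cost. It does not apply to a known LQR problem, whose gain can be stored. It is also a worst-case statement about a plant with many lightly damped modes, and its constants are not optimized. The sharp dependence on the state dimension, and the sharp exponent when latency is ignored, remain open.

## Appendix A: Proofs for the Upper Bound

We use the following result [18, §2.2]. For a $1$-strongly convex function with $K_0$-Lipschitz gradient, $N$ accelerated gradient steps multiply the initial suboptimality by at most $2(1-K_0^{-1/2})^N$.

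### A. Preliminaries

Write $y=Q^{1/2}x=y^0+Gu$, where $y^0$ is the free response, and regard $c$ as a function of $(y,u)$. Its Hessian lies between $\operatorname{diag}(0,I)$ and $\operatorname{diag}(I,\kappa I)$. Hence

$$
c\ge\tfrac12|u|^2,\qquad c(y,0)\le\tfrac12|y|^2,\qquad |\nabla_yc|^2\le2c. \tag{5}
$$

The last inequality holds for any nonnegative function whose $y$-gradient is $1$-Lipschitz in $y$.

The map $\xi\mapsto y^0$ is an isometry into $L^2$, so $\|y^0\|=1$ and $\|\dot y^0\|\le1$. Also $\|G\|\le3$. The transfer function $sG(s)$ has norm at most $6$ on the imaginary axis: use $\|G\|\le3$ for $|s|\le2$, and $\|G(s)\|\le\sqrt2/(|s|-1)$ otherwise. Thus

$$
\|\dot y\|\le1+6\|u\|. \tag{6}
$$

Let $\lambda^\star=\nabla_yc(y^\star,u^\star)$. Since $J^\star\le J(0)\le\frac12$, (5) gives $\|u^\star\|\le1$, $\|\lambda^\star\|\le1$ and $\|y^\star\|\le4$. The costate

$$
p_t=\int_0^\infty e^{A^\top s}Q^{1/2}\lambda^\star_{t+s}\,ds
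$$

satisfies $|p_t|\le1$ by the isometry. Put $\nu^\star=B^\top p=G^*\lambda^\star$. The bound on $sG(s)$ gives $\|\dot\nu^\star\|\le6$. Stationarity says that $u_t^\star$ minimizes $c(y_t^\star,\cdot)+\langle\nu_t^\star,\cdot\rangle$, so $u^\star$ can be taken continuous.

Let $E(t)=\int_t^\infty\big(|y^\star_s|^2+2c(y^\star_s,u^\star_s)\big)ds$. Applying the preceding bounds from the state $x_t^\star$ gives

$$
E(t)\le17|x_t^\star|^2\le-\tfrac{17}{2\alpha}\dot E(t),\qquad\text{so}\qquad E(t)\le17e^{-\alpha t/9}. \tag{7}
$$

Let $D_t(y,u)$ be $c(y,u)$ minus its first-order Taylor expansion at $(y_t^\star,u_t^\star)$. Then $R_t=D_t(y_t^\star,\cdot)$. As in (5), and using smoothness in $y$,

$$
|u-u_t^\star|^2\le2D_t,\qquad |\nabla_yc-\lambda_t^\star|^2\le2D_t,\qquad D_t(y,u)\le2D_t(y',u)+|y-y'|^2. \tag{8}
$$

Finally, suppose $v$ minimizes $c(y,\cdot)+\langle\nu,\cdot\rangle$ to within $\epsilon$. Comparing it with $u_t^\star$ gives

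$$
D_t(y,v)\le\tfrac12|y-y_t^\star|^2+|\nu-\nu_t^\star|\,|v-u_t^\star|+\epsilon .
$$

Young's inequality and (8) then yield

$$
|v-u_t^\star|^2\le2R_t(v)\lesssim|y-y_t^\star|^2+|\nu-\nu_t^\star|^2+\epsilon. \tag{9}
$$

### B. Proofs

*Proof of Lemma 1.* By stationarity, $J(u)-J^\star=\int D_t(y_t,u_t)\,dt$. Apply the last inequality in (8) to $y_t$ and $y_t^\star$, in either order. The additional term is $\|G(u-u^\star)\|^2\le9\|u-u^\star\|^2$. By the first inequality in (8), this is at most $18$ times either integral. ∎

*Proof of Lemma 2.* Let $h=2^{-j}$, and let $\Pi$ average a signal over consecutive cells of length $h$. Let $T$ be the smallest multiple of $h$ above $(18/\alpha)\log(1/h)$. Then $T/h\lesssim j2^j/\alpha$, and $E(T)\lesssim h^2$ by (7).

*The discretized problem.* For inputs that are constant on cells and zero after $T$, define

$$
J_h(u)=\int_0^Tc\big((\Pi y)_t,u_t\big)\,dt+\tfrac12\int_T^\infty|y_t|^2dt .
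$$

The last term equals $\frac12|x_T|^2$. This function is $1$-strongly convex with $(\kappa+9)$-Lipschitz gradient. It satisfies $J_h(u)\ge\frac12\|u\|^2$ and $J_h(0)\le\frac12$. One gradient takes $T/h$ calls, in a forward and an adjoint sweep. Hence $O(j\sqrt\kappa)$ accelerated steps, within the stated budget, give $\hat u$ with $J_h(\hat u)\le\min J_h+h^2$.

Let $\hat y$ be the response to $\hat u$. Since $\|\hat u\|\lesssim1$, (6) gives $\|\hat y-\Pi\hat y\|\lesssim h$. Expand $c$ in $y$ about $\Pi\hat y$. The linear term integrates to zero on each cell, so

$$
J(\hat u)\le J_h(\hat u)+Ch^2 .
$$

*Its optimal value.* Apply (9) with $(y,\nu,v,\epsilon)=(y_s^\star,\nu_s^\star,u_s^\star,0)$, and average over pairs $s,t$ in each cell. This gives

$$
\|u^\star-\Pi u^\star\|\lesssim\|y^\star-\Pi y^\star\|+\|\nu^\star-\Pi\nu^\star\|\lesssim h .
$$

The function $(\Pi u^\star-u^\star)1_{[0,T]}$ has zero mean on each cell, so its primitive has norm $O(h^2)$. By the bound on $sG(s)$, the image of this function under $G$ also has norm $O(h^2)$.

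Let $\tilde y$ be the response to $\tilde u=(\Pi u^\star)1_{[0,T]}$. It follows that $\tilde y$ is within $O(h^2)$ of $y^\star$ in $L^2(0,T)$, and that $\tilde y$ has norm $O(h)$ on $(T,\infty)$. Jensen's inequality gives $\int_0^Tc(\Pi y^\star,\Pi u^\star)\le J^\star$. By (5) and smoothness in $y$, replacing $\Pi y^\star$ with $\Pi\tilde y$ adds $O(h^2)$. Therefore $\min J_h\le J^\star+Ch^2$, and we take $u^{(j)}=\hat u$.

*The first action.* Use $T/h$ further calls to compute $\hat\lambda=\nabla_yc(\Pi\hat y,\hat u)1_{[0,T]}$. By (5) and (8),

$$
\|\hat\lambda-\lambda^\star\|^2\lesssim J(\hat u)-J^\star+\|\hat y-\Pi\hat y\|^2+E(T)\lesssim h^2 .
$$

Hence $\hat\nu=(G^*\hat\lambda)_0$ satisfies $|\hat\nu-\nu_0^\star|\lesssim h$. Let $v_j$ minimize $c(y_0^\star,\cdot)+\langle\hat\nu,\cdot\rangle$ to within $h^2$, where $y_0^\star=Q^{1/2}\xi$ is known. The suboptimality at zero is $O(1)$ by (5), so this takes $O(j\sqrt\kappa)$ calls.

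On $[0,1]$ we have $|x_t^\star|\le2$ and $|\nu_t^\star|\le1$. Moreover,

$$
c(y_t^\star,u_t^\star)+\langle\nu_t^\star,u_t^\star\rangle\le c(y_t^\star,0)\lesssim1 .
$$

By (5), the quantities $u_t^\star$, $\lambda_t^\star$ and $R_t(0)$ are therefore bounded on $[0,1]$. So are $\dot y_t^\star$ and $\dot p_t=-A^\top p_t-Q^{1/2}\lambda_t^\star$. Now (9) gives $R_t(v_j)\lesssim h^2+t^2$. ∎

*Proof of Theorem 1.* If $\Lambda$ exceeds a small universal constant, use $u=0$, whose gap is at most $\frac12$. Otherwise use the controller of §IV. Level $j$ ends at a time $\theta_j\lesssim\Lambda j^22^j$. In particular, $\theta_{\bar\jmath}\lesssim\sqrt\Lambda\log^2(1/\Lambda)$, so $\theta_{\bar\jmath}\le1$. Lemmas 1 and 2 give

$$
J(u)-J^\star\lesssim\sum_{j=1}^{\bar\jmath}4^{-j}\theta_j+\theta_{\bar\jmath}^3+4^{-\bar\jmath}\lesssim\Lambda .
$$

∎

## Appendix B: Proofs for the Lower Bound

Until $\eta$ is fixed at the end of the proof of Lemma 5, implied constants are independent of $\eta,\beta,n,k$ and $d$.

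*Proof of Lemma 3.* Draw $K=\lceil e^{nd/100}\rceil$ vectors with independent entries $\pm(nd)^{-1/2}$. For two of them, let $\gamma(\theta)=\langle e^{(M+I)\theta}\zeta,\zeta'\rangle$. This function is $2\pi$-periodic and $n$-Lipschitz. Hoeffding's inequality gives $\mathbb P(|\gamma(\theta)|>\frac14)\le2e^{-nd/32}$. Take a union bound over pairs and over $13n$ equally spaced values of $\theta$. For large $n$, this yields a code with $|\gamma|\le\frac12$ everywhere for all distinct pairs.

For $\zeta=\zeta'$ and $2\pi/n\le|\theta|\le\pi$, we also have

$$
|\gamma(\theta)|=\Big|\frac1n\sum_l\cos l\theta\Big|\le\frac{\pi}{n|\theta|}\le\frac12 .
$$

Now $|e^{M\theta}\zeta-\zeta'|$ is at least $\sqrt{1-\gamma(\theta)^2}$, and also at least $|1-e^{-\theta}|$. Thus

$$
|e^{M\theta}\zeta-\zeta'|\ge\tfrac34\qquad\text{if }\zeta\ne\zeta'\text{ or }|\theta|\ge2\pi/n. \tag{10}
$$

Gate $(\zeta,j)$ is supported in the ball of radius $\rho_je^{-t_j}$ about $e^{Mt_j}\zeta$, which avoids the origin. By (10), distinct gates with $j\le j'$ have centers at least $\frac34e^{-t_j}$ apart, so their balls are disjoint. The claim about other codewords also follows from (10).

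Finally, $\chi_j(t)=\phi(\Delta(t-t_j)/\rho_j)$, where

$$
\Delta(\theta)^2=\frac1n\sum_l|e^{(-1+\mathrm il)\theta}-1|^2 .
$$

For $|\theta|\le2\pi/n$ we have $\Delta(\theta)\asymp n|\theta|$. The lower bound here comes from the imaginary parts of the terms with $l\le n/4$. Together with (10), this proves the remaining claims. ∎

*Proof of Lemma 4.* For (ii), condition further on all remaining links up to their signs. Then $z_j-w=H\epsilon-b$, where $\epsilon$ consists of at least $mk/2$ independent uniform signs, and $H$ and $b$ are fixed.

The column of $H$ for link $(j',i)$ has, in mode $l$, norm

$$
\frac\beta{\sqrt k}\Big|\int e^{(-1+\mathrm il)(t_j-t)}\mu_{j'}(t)\,dt\Big|\gtrsim\frac{\beta}{n\sqrt k}.
$$

Indeed, the phase stays within $\frac12$ of its value at $t_{j'}$, and $\mu_{j'}=1$ on an interval of length $\gtrsim1/n$. Summing over modes and columns gives $\|H\|_F^2\ge2\varepsilon_1^2\beta^2$ for a universal $\varepsilon_1\in(0,1]$.

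The input pulses $\beta k^{-1/2}\mu_{j'}v_{j',i}$ are orthogonal in $L^2$, and each has squared norm at most $\beta^2/(nk)$. So (3) gives $\|H\|^2\le2\pi\beta^2/(nk)$.

For $Z=|H\epsilon-b|^2$, expanding the square gives

$$
\mathbb EZ=\|H\|_F^2+|b|^2\ge2r^2,\qquad \operatorname{Var}Z\le4|H^\top b|^2+2\|H^\top H\|_F^2\le4\|H\|^2\,\mathbb EZ .
$$

Chebyshev's inequality yields $\mathbb P(Z\le r^2)\le16\|H\|^2/\mathbb EZ\lesssim1/(nk)$.

For (i), $\bar u$ vanishes within $1/(2n)$ of $t_j$, so (2) and (3) give $|\dot{\bar w}|\lesssim n\beta$ there. Thus $|\bar w_t-z_j|\lesssim\rho'\beta$ on window $j$. Choose $\rho'$ small enough. ∎

*Proof of Lemma 5.* We proceed in three steps.

*Step 1: Curvature.* The functions $\bar f$ and $f_{\zeta,j}$ are convex and $2\Gamma$-Lipschitz. The Jacobian of the arguments of either smoothed maximum has squared norm at most $6\Gamma^2$. Their Hessians are therefore bounded by $\kappa_f:=12\Gamma^2/g+2\Gamma$.

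Within a first-phase gate, write $f$ and $\chi$ for its functions. Then

$$
F+2\beta=\Theta(\bar f,f+4\beta\chi),\qquad \Theta(p_1,p_2):=p_1+\beta\vartheta\big((p_2-p_1)/\beta\big).
$$

In the variables $(a,u)$, with $\psi=(4\beta\nabla\chi,\nabla f-\nabla\bar f)$,

$$
\nabla^2F=\operatorname{diag}\big(4\beta\vartheta'\nabla^2\chi,\ (1-\vartheta')\nabla^2\bar f+\vartheta'\nabla^2f\big)+\frac{\vartheta''}\beta\psi\psi^\top .
$$

The first two derivatives of the gates are universally bounded. Hence, almost everywhere,

$$
\operatorname{diag}(-C\beta I,0)\preceq\nabla^2F\preceq\operatorname{diag}\big(C\beta I,(\kappa_f+C\beta k)I\big).
$$

Direct differentiation also gives

$$
|\nabla_w\Psi_\zeta|\lesssim\beta^2,\qquad \|\nabla^2\Psi_\zeta\|\lesssim\beta . \tag{11}
$$

The $\Psi_\zeta$ have disjoint supports. They vanish near the origin, and so does $F$.

We have $\kappa_f=14\beta$ for $k=1$, and $\kappa_f\lesssim k^2/\eta^2$ otherwise. Since $\beta\le\eta^2$, part (i) follows once $\eta$ is a sufficiently small constant. We also record that

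$$
|\partial_{\mathbf e}F|\le2\beta . \tag{12}
$$

For $k\ge2$ this derivative is zero. For $k=1$ it is a convex combination of derivatives of $2\beta$-Lipschitz functions.

*Step 2: The optimal inputs are close to $\bar u$.* Fix $t$ in window $j\le m$. Let $\mu=\mu_j(t)$ and $P=(2\beta,4\beta\chi_j(t))$. The function $\Theta$ is convex, with $\nabla\Theta(P)=(1-\mu,\mu)$.

For every $u$ we have $\bar f(u)\ge2\beta$. Averaging the linear pieces gives $f(u)\ge\beta\langle s_j,u\rangle-(k-1)g$. Therefore

$$
F(a_t,u)+2\beta\ge\Theta(P)-\langle\bar u_t,u\rangle-(k-1)g .
$$

At $u=\bar u_t$, every $\ell_v$ is at most $\beta^2$, and $\ell_0\le-\beta$. The largest piece of $f$ equals $-\mu\beta^2$. Hence $\bar f(\bar u_t)=2\beta$ and $0\le f(\bar u_t)+\mu\beta^2\le(k-1)g$. Taylor's theorem gives

$$
F(a_t,\bar u_t)+2\beta\le\Theta(P)-|\bar u_t|^2+(k-1)g+C\beta^3 .
$$

Both $(k-1)g$ and $\beta^3$ are at most $\eta^2\beta^2$. Subtracting the two inequalities, we obtain

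$$
\tfrac12|u|^2+F(a_t,u)\ge\tfrac12|\bar u_t|^2+F(a_t,\bar u_t)+\tfrac12|u-\bar u_t|^2-C\eta^2\beta^2 . \tag{13}
$$

Outside these windows, $\bar u_t=0$ and $F(a_t,u)\ge0=F(a_t,0)$, so (13) holds without its last term.

Let $J^\pm$ be the objective for the two signs. Up to a constant, its remaining part is $\int\big(\frac\eta2|w_t|^2\pm\Psi_\zeta(a_t,w_t)\big)dt$, which is convex in $u$. All windows together have length at most $1$. By (3) and (11), the gradient of this part at $\bar u$ therefore has norm $O(\eta\beta)$. Integrating (13) gives

$$
0\ge J^\pm(u^\pm)-J^\pm(\bar u)\ge\tfrac12\|u^\pm-\bar u\|^2-C\eta\beta\|u^\pm-\bar u\|-C\eta^2\beta^2 .
$$

Strong convexity also gives $\|u^+-u^-\|\le\|\nabla(J^+-J^-)(u^-)\|\lesssim\beta^2$. By (3), the recorder trajectories satisfy

$$
\|w^\pm-\bar w\|\lesssim\eta\beta,\qquad \|w^+-w^-\|\lesssim\beta^2 . \tag{14}
$$

*Step 3: The first actions differ.* Let $\mathbf g_s=e^{Ms}(\mathbf e,\dots,\mathbf e)$, so that $\|\mathbf g\|\le\sqrt n$. Stationarity in the direction $\mathbf e$ reads

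$$
\langle\mathbf e,u_t^\pm\rangle=-\partial_{\mathbf e}F(a_t,u_t^\pm)-\int_t^\infty\big\langle\mathbf g_{s-t},\ \eta w_s^\pm\pm\nabla_w\Psi_\zeta(a_s,w_s^\pm)\big\rangle\,ds .
$$

Subtract these identities, and use (11), (12), (14) and the Cauchy–Schwarz inequality:

$$
\langle\mathbf e,u_t^--u_t^+\rangle\ge2\int_t^\infty\langle\mathbf g_{s-t},\nabla_w\Psi_\zeta(a_s,\bar w_s)\rangle\,ds-4\beta-C\eta\beta^2\sqrt n .
$$

By Lemma 4(i), the gradient in this integral is exactly $\beta r\sum_{j>m}\chi_j(s)b_j$. For $t\le1/(2n)$ and $s$ in window $j$, we have $|s-t-t_j|\le1/n$. Hence

$$
\langle\mathbf g_{s-t},b_j\rangle=\frac{e^{-(s-t)}}{\sqrt n}\sum_{l=1}^n\cos\big(l(s-t-t_j)\big)\gtrsim\sqrt n .
$$

Since $\sum_{j>m}\int\chi_j\gtrsim1$, the integral is $\gtrsim\beta^2\sqrt n$. It dominates both error terms when $\eta$ is a small universal constant and $n\ge C/\beta^2$. ∎

*Proof of Lemma 6.* By averaging, we may fix the algorithm's randomness. Since the gates are disjoint, each answer depends on at most one secret, which is identified by the query point.

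*Without stored data.* Give the algorithm all secrets other than $X_\zeta$, and run it against the following simulated oracle.

- At a gate $(\zeta,j)$ with $j\le m$, reveal the first unrevealed link among $v_{j,1},\dots,v_{j,k}$, if there is one. Answer using only the revealed links in $f_{\zeta,j}$.
- At a gate $(\zeta,j)$ with $j>m$, omit $\Psi_\zeta$.
- Elsewhere, answer truthfully.

Given the simulated history, the unrevealed links are independent and uniform. For small $\varepsilon_2$, at most $mk/2$ links are ever revealed. We bound the probability that a simulated answer differs from the true germ.

At a first-phase gate, there is no difference if $k=1$. There is also none if $|u'|>5$, because then $\ell_0>\Gamma|u'|+\Gamma\ge\ell_v+g$ for every $v$.

Suppose then that $k\ge2$ and $|u'|\le5$. If every previously unrevealed link of this gate has $\Gamma|\langle v,u\rangle|<g/8$, then all pieces after the newly revealed one lie more than $3g/4$ below it. They do not affect the germ. At most $(40\Gamma/g)^2$ coordinates of $u'$ have modulus at least $g/(8\Gamma)$. The answer is thus wrong with probability at most

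$$
(40\Gamma/g)^2/q\le1/(16nk).
$$

At a second-phase gate, the answer is correct unless $|w-z_j|\le r$. By Lemma 4(ii), this has probability $O(1/(nk))$.

For small $\varepsilon_2$, the true and simulated runs therefore agree with probability at least $7/8$. The simulated answers and the links are jointly independent of $\sigma_\zeta$. The guess in the true run is thus correct with probability at most $5/8$.

*With stored data.* Let $\mathsf s$ be the stored string, and put $p=\lceil\sqrt K\rceil$. Generate $\zeta$ by choosing a uniform $p$-element set $\mathcal P\subset\mathcal C$ and then a uniform element of $\mathcal P$.

Given $\zeta$ and the secrets, the run does not depend on $\mathcal P$. It therefore queries a gate of $\mathcal P\setminus\{\zeta\}$ with probability at most $nkp/K$. Modify the algorithm to stop and guess $+$ when this happens.

Apart from its access to $X_\zeta$, the modified algorithm needs only $Y=(\mathcal P,\zeta,X_{\mathcal C\setminus\mathcal P},\mathsf s)$. Independence of the secrets gives, in bits,

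$$
I(X_\zeta;Y)=I(X_\zeta;\mathsf s\mid\mathcal P,\zeta,X_{\mathcal C\setminus\mathcal P})\le\frac1pI(X_{\mathcal P};\mathsf s\mid\mathcal P,X_{\mathcal C\setminus\mathcal P})\le\frac{K^{1/4}+1}{p}.
$$

By Pinsker's inequality, the law of $(X_\zeta,Y)$ is within $K^{-1/8}$ in total variation of the product of its marginals. Under the product law, $Y$ is independent side information, and the bound $5/8$ applies. The original success probability is therefore at most

$$
\tfrac58+K^{-1/8}+nkp/K .
$$

Since $k\le d$ and $K\ge e^{nd/100}$, this is at most $3/4$ for large $n$. ∎

*Proof of Theorem 2.* Rescale time so that $\alpha=1$. Take $\beta=\eta^2$ and $k=\max\{1,\lfloor\sqrt{\kappa/C_2}\rfloor\}$. Then $nk\asymp W$, and Assumption 2 holds by Lemma 5(i). We have $q=O(nk^4)$ when $k\ge2$, so $4n\le n_x\lesssim n^2k^5$. Also $K^{1/4}\ge e^{n_x/1600}$, so Lemma 6 applies for small $\varepsilon_0$.

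Given the algorithm's output and the links of $\zeta$, compute $u^+$ and $u^-$, and guess the sign of the one nearer to the output. For (i), measure distance at $t=0$. For (ii), measure it in $L^2(0,\bar t)$, where $\bar t=\min\{t_0,1/(2n)\}$.

By Lemma 6, the guess is wrong with probability at least $1/4$. In that event, the output is at least half the distance between $u^+$ and $u^-$ away from the optimal input. Lemma 5(ii) proves (i). Together with $J(u)-J^\star\ge\frac12\|u-u^\star\|^2$, it also gives

$$
\mathbb E[J(u)-J^\star]\gtrsim\beta^4n\bar t\gtrsim\beta^4\min\{1,\omega t_0\},
$$

which proves (ii). For a real-time controller, take $t_0=\varepsilon_0W\tau_g$.

For the last assertion, take $k=1$ and $H_0=\operatorname{diag}(\eta I,1)$. Decrease $\beta$ until the Hessian deviation in Lemma 5(i) is at most $\delta\eta$. ∎

*Proof of Corollary 1.* Part (a) is Theorem 2(i). In (b), the constraints imply $\omega\tau\ge\sqrt\Lambda$. Apply Theorem 2(ii) with $t_0=\tau$ and no calls.

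For (c), let $t_0=\varepsilon_0W\tau_g/2$. If $\tau\le t_0$, the input on $[0,t_0]$ uses at most $\varepsilon_0W$ calls, and Theorem 2(ii) applies.

Otherwise $\omega\tau\gtrsim\Lambda$. On the plant (2), let $a_*$ be one complex coordinate of the $n$th clock mode, and take the admissible cost

$$
c=\tfrac12|u|^2+\tfrac14(\langle\mathbf e,u\rangle-\operatorname{Re}a_*)^2 .
$$

Its optimal input is $\frac13(\operatorname{Re}a_*)\mathbf e$. Consider the two unit initial states with $a_*=1$ and $a_*=\mathrm i$. By strong convexity, their gaps sum to at least $\frac1{18}$ of the squared $L^2$ distance from $z(t)=e^{(-1+\mathrm in)t}$ to the signals held on intervals of length $\tau$.

Subdivide these intervals into equal cells of length between $\frac12\min\{\tau,1/n\}$ and $1/n$. Within a cell, $|z(t)-z(s)|\ge\frac12e^{-t}n|t-s|$. Averaging over pairs in each cell shows that the squared distance is $\gtrsim\min\{1,(n\tau)^2\}\gtrsim\min\{1,\Lambda^2\}$. ∎
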